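\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Consistency of the Regularized Cholesky Factor of a Bayesian Network: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the main theorem of Dallakyan and Pourahmadi (2021): for a Gaussian Bayesian network with $p$ nodes, $s$ edges and known ordering, every stationary point of the non-convex regularized likelihood estimates the Cholesky factor and the inverse covariance matrix at the Frobenius rate $\sqrt{(s+p)\log p/n}$. The proof has two parts: (1) sum one scalar inequality over the entries of the Cholesky factor; and (2) apply Bernstein's inequality to the sample covariance matrix. It removes the original restriction on the concavity of the penalty, and it allows independent errors that are not Gaussian. Counterexamples show that the theorem fails under three looser readings of its hypotheses.
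\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{Gaussian} Bayesian network (BN) with a known ordering of its nodes is determined by the Cholesky factor $L$ of its inverse covariance matrix. The edges of the network are the non-zero entries below the diagonal of $L$, so the structure can be learned by penalizing these entries in the likelihood. Convex penalties are studied in \cite{shojaie2010,khare2016,yu2017}. The minimax concave penalty (MCP) of \cite{zhang2010} is used in \cite{aragam2015,dp2021}. With a concave penalty an algorithm may stop at a stationary point that is not a global minimum, and one wants a guarantee for all such points.

Dallakyan and Pourahmadi \cite[Theorem 2]{dp2021} state this guarantee. Suppose that $(s+p)\log p=o(n)$, that the tuning parameter $\lambda$ has order $\sqrt{\log p/n}$, and that the MCP parameter $\gamma$ satisfies
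\begin{equation}\label{eq:gamma}
\frac{3}{4\gamma}<(\kappa+1)^{-2},
\end{equation}
where $\kappa$ bounds $L$ and $L^{-1}$. Then every stationary point lies within $\mathcal{O}_p(\sqrt{(s+p)\log p/n})$ of $L$ in Frobenius norm, and the same rate holds for the inverse covariance matrix.

The only earlier proof known to us is the one in \cite{dp2021}, which adapts the method of Loh and Wainwright \cite{loh2015}. It starts from a local restricted strong convexity (RSC) bound, derived with Kronecker products and commutation matrices, and extends that bound to large errors. It then converts subgradients into values of the penalty, compares these with $\ell_1$ norms through subadditivity and two lemmas of \cite{loh2015}, and deduces a cone condition. A bound on the gradient is imported from \cite{yu2017}. The route through RSC and penalty values remains in use; see \cite{takbiri2026} for a recent instance. Our proof differs from it in three respects.

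First, we use the fact that the scaling forces $p=o(n)$. The sample covariance matrix is then well conditioned, and the loss is strongly convex on its whole domain. No localization or cone is needed.

Second, we never evaluate the penalty. On the support of $L$ we use only that its subgradient is bounded. Off the support, one scalar inequality shows that the subgradient absorbs the noise. The entire deterministic argument takes a few lines.

Third, a fraction $\theta$ of the subgradient is enough to absorb the noise, and this costs only the same fraction of the concavity. Hence (\ref{eq:gamma}) can be dropped at no extra length.

Several of the ingredients are known. Bounding an error through strong monotonicity of the gradient is classical; see, for example, \cite[Section 3.1]{li2015}. The work closest in spirit is that of Feng and Zhang \cite{feng2019}, who argue directly with subgradients in linear regression. Like \cite{loh2015}, they allow $p\gg n$ and bound the concavity by a restricted curvature of the loss. That such a bound may not be necessary is remarked in \cite[Section 3.1]{loh2015}. Penalties are described by two-sided bounds on their derivative in \cite{zhang2012}, and letting a few noise coordinates exceed the penalty level is a device from Lasso theory \cite{sun2013}. The only results quoted in our proof of the theorem are Bernstein's inequality and the standard net of the sphere.

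Sections~\ref{s:bn} and~\ref{s:score} describe the model and the score function. Section~\ref{s:stat} states the theorem and the two lemmas behind it, and explains how the hypotheses of \cite{dp2021} must be read. Section~\ref{s:con} concludes. All proofs are in the Supplementary that follows it.

\section{Bayesian Networks}\label{s:bn}

Label the $p\geq 2$ variables according to the known ordering. The BN is described by the linear structural equation model (SEM)
\begin{equation}\label{eq:sem}
X=BX+\varepsilon,
\end{equation}
where $B$ is strictly lower triangular and $\varepsilon_1,\dots,\varepsilon_p$ are independent, with mean zero and positive variances $\omega_1^2,\dots,\omega_p^2$. The model of \cite[Sections 2.1 and 3]{dp2021} is the special case of Gaussian errors.

Let $\mathcal{L}_p$ be the set of lower triangular $p\times p$ matrices with positive diagonal. Put $\Omega=\mathrm{diag}(\omega_1^2,\dots,\omega_p^2)$ and $L=\Omega^{-1/2}(I-B)\in\mathcal{L}_p$. The covariance matrix $\Sigma$ of $X$ satisfies $\Sigma^{-1}=L^tL$, and the coordinates of $Z=LX$ are independent with mean zero.

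\section{The Score Function}\label{s:score}

The rows of the data matrix $\mathbf{X}\in\mathbb{R}^{n\times p}$ are independent copies of $X$, and $S=\mathbf{X}^t\mathbf{X}/n$. For $M\in\mathcal{L}_p$, the score of \cite[Sections 4.2 and 6]{dp2021} is
\[
Q(M)=\ell_n(M)+\sum_{j<i}\rho(M_{ij},\lambda),\qquad
\ell_n(M)=\tr(MSM^t)-2\sum_{i=1}^p\log M_{ii}.
\]

We need one property of the penalty: for some constant $\mu>0$, every subgradient $v$ of $\rho(\cdot,\lambda)$ at a point $x$ satisfies
\begin{equation}\label{eq:pen}
|v|\leq\lambda,\qquad vx\geq\max\{0,\ \lambda|x|-\mu x^2\}.
\end{equation}
For MCP, $v=\mathrm{sign}(x)(\lambda-|x|/\gamma)_+$ when $x\neq0$, and $v\in[-\lambda,\lambda]$ when $x=0$. Thus (\ref{eq:pen}) holds with $\mu=1/\gamma$.

It also holds for the general class of \cite[Assumption 1]{loh2015}, which is the class admitted in \cite{dp2021}. There $\rho$ is even, $\rho(0)=0$, and $\rho(x)+\mu x^2/2$ is convex; on $(0,\infty)$, $\rho$ is differentiable and nondecreasing, and $\rho(x)/x$ is nonincreasing. After rescaling $\lambda$ by a constant so that $\rho'(0+)=\lambda$, these conditions give $0\leq\rho'(x)\leq\rho(x)/x\leq\lambda$ and $\rho'(x)+\mu x\geq\lambda$ for $x>0$.

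Gradients are taken in the space of lower triangular matrices, with the Frobenius inner product. Thus
\begin{equation}\label{eq:grad}
[\nabla\ell_n(M)]_{ij}=2(MS)_{ij}-2\delta_{ij}/M_{ii},\qquad j\leq i.
\end{equation}
Write $G=\nabla\ell_n(L)$ and $\|G\|_\infty=\max_{j\leq i}|G_{ij}|$. The matrix $L\Sigma=L^{-t}$ is upper triangular with diagonal entries $1/L_{ii}$, so
\begin{equation}\label{eq:G}
G_{ij}=2[L(S-\Sigma)]_{ij},\qquad j\leq i.
\end{equation}

\section{Statistical Properties}\label{s:stat}

The dimension $p$ and the law of $X$ may depend on $n$, while $\mu$ and the constants $C,\kappa$ below do not. We work under the following assumptions.
\begin{itemize}
\item A1 \textit{Sub-Gaussian marginals:} $E\exp(\tau X_j/\sqrt{\Sigma_{jj}})\leq\exp(C\tau^2)$ for every $j$ and every real $\tau$.
\item A2 \textit{Sparsity:} $L$ has $s$ non-zero entries below the diagonal.
\item A3 \textit{Bounded spectrum:} the singular values of $L$ lie in $[\kappa^{-1},\kappa]$. Equivalently, the eigenvalues of $\Sigma$ lie in $[\kappa^{-2},\kappa^2]$.
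\end{itemize}
A matrix $\hat L\in\mathcal{L}_p$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\langle\nabla\ell_n(\hat L)+V,\ M-\hat L\rangle\geq0\quad\text{for all }M\in\mathcal{L}_p,
\end{equation}
where $V_{ij}$ is a subgradient of $\rho(\cdot,\lambda)$ at $\hat L_{ij}$ for $j<i$, and the other entries of $V$ vanish. When $S$ is positive definite and the penalty belongs to the class above, $Q$ attains its minimum on $\mathcal{L}_p$, so stationary points exist. We put $\hat\Sigma^{-1}=\hat L^t\hat L$ and $r=\sqrt{\log p/n}$.

\begin{theorem}\label{t:main}
Let the data follow (\ref{eq:sem}), and assume A1--A3, (\ref{eq:pen}) and $(s+p)\log p=o(n)$. There is a constant $A_0=A_0(C,\kappa,\mu)$ such that, if $\lambda\geq A_0r$ and $\lambda=\mathcal{O}(r)$, then uniformly over all stationary points $\hat L$,
\[
\|\hat L-L\|_F=\mathcal{O}_p\Big(\sqrt{\frac{(s+p)\log p}{n}}\Big),\qquad
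\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F=\mathcal{O}_p\Big(\sqrt{\frac{(s+p)\log p}{n}}\Big).
\]
\end{theorem}

The theorem applies to MCP with any fixed $\gamma$, and to bounded as well as growing $p$. It rests on two lemmas, of which the first is deterministic.

\begin{lemma}\label{l:det}
Assume (\ref{eq:pen}). Let $S\succeq mI$ with $m>0$, let $\theta=\min\{1,m/\mu\}$, and define
\[
T=\{(i,j):\ j\leq i,\ \text{and}\ L_{ij}\neq0\ \text{or}\ |G_{ij}|>\theta\lambda\}.
\]
Then every stationary point satisfies $m\|\hat L-L\|_F\leq(\lambda+\|G\|_\infty)\sqrt{|T|}$.
\end{lemma}

\begin{lemma}\label{l:tail}
Under (\ref{eq:sem}), A1 and A3, there is $c=c(C,\kappa)>0$ such that, for all unit vectors $u,v$ and all $0\leq\tau\leq1$,
\[
P\big(|u^t(S-\Sigma)v|>\tau\big)\leq2e^{-cn\tau^2}.
\]
\end{lemma}

\subsection{Relation to the Original Statement}

Under (\ref{eq:gamma}) one may take $\mu=4/(3\kappa^2)$. Our proof then has $\theta=1/2$, and $A_0$ does not depend on $\gamma$. The gradient is compared with $\lambda/2$, which is the threshold used in \cite{dp2021}.

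Section 3 of \cite{dp2021} displays a variant of the score in which $\ell_n$ is halved and the diagonal is penalized too. This variant is also covered. Halving $\ell_n$ amounts to doubling $\lambda$ and $\mu$, and the diagonal lies in $T$, where we use only $|V_{ij}|\leq\lambda$. Assumption A1 is printed in \cite{dp2021} for one sign of $\tau$; in the Gaussian model of that paper it holds for both signs, with $C=1/2$.

Three further points in the original statement need interpretation. We keep the SEM, which is the standing model of \cite{dp2021} but is not repeated in its list of assumptions. We take $\lambda$ to be a sufficiently large multiple of $r$, as the original proof requires. Finally, we read the ``eigenvalues'' of $L$ in A3 as singular values, as in the corresponding assumption of \cite{yu2017}. The next proposition shows that the statement becomes false if any one of these is given up. It is not used in the proof of Theorem~\ref{t:main}.

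\begin{prop}\label{p:nec}
Let $\rho$ be MCP with any fixed $\gamma>1$. In each of the following settings there is a sequence of problems with $(s+p)\log p=o(n)$ along which the bound on $\|\hat L-L\|_F$ in Theorem~\ref{t:main} fails.
\begin{itemize}
\item[a.] $X$ is centered and A1--A3 hold, with absolute constants, for the factor $L\in\mathcal{L}_p$ of $\Sigma^{-1}=L^tL$, but the coordinates of $LX$ are not required to be independent. Here $\lambda\leq Ar$, for any prescribed constant $A>0$.
\item[b.] $X$ is Gaussian, $L=I$ and $\lambda\leq r$.
\item[c.] $X$ is Gaussian and $\lambda=\mathcal{O}(r)$, and A3 is replaced by the condition that all eigenvalues of $L$ equal $1$.
\end{itemize}
\end{prop}

Our argument also repairs a step of the original one. The RSC lemma in the supplement of \cite{dp2021} discards the term containing $S$ and draws curvature from the log-determinant alone. By (\ref{eq:curv}) below, that contribution is zero whenever the error has zero diagonal. A lower bound on $S$ is therefore needed in either proof.

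\section{Conclusion}\label{s:con}

When $(s+p)\log p=o(n)$, consistency of all stationary points follows from a lower bound on $S$, a tail bound for the entries of the gradient, and the scalar property (\ref{eq:pen}). The concavity of the penalty affects only the constants. As in \cite{dp2021}, the ordering is assumed known, and we make no claim about the estimation of the permutation.

\section*{Supplementary: Proofs}

We use two textbook facts.

\begin{fact}[Bernstein's inequality for products {\cite[Sections 2.5, 2.7 and 2.8]{vershynin2018}}]\label{f:bern}
Suppose that $Ee^{\tau\xi}\leq e^{K\tau^2}$ and $Ee^{\tau\eta}\leq e^{K\tau^2}$ for all real $\tau$, and let $(\xi_k,\eta_k)$, $k\leq n$, be independent copies of $(\xi,\eta)$. There is $c=c(K)>0$ such that, for $0\leq\tau\leq1$,
\[
P\Big(\Big|\frac1n\sum_{k=1}^n\xi_k\eta_k-E\xi\eta\Big|>\tau\Big)\leq2e^{-cn\tau^2}.
\]
\end{fact}

\begin{fact}[Net of the sphere {\cite[Lemmas 5.2 and 5.4]{vershynin2010}}]\label{f:net}
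There is a set $\mathcal{N}$ of at most $9^p$ unit vectors in $\mathbb{R}^p$ such that the spectral norm of every symmetric $p\times p$ matrix $H$ satisfies $\|H\|_2\leq2\max_{u\in\mathcal{N}}|u^tHu|$.
\end{fact}

\subsection*{Proof of Theorem~\ref{t:main}}

Take $c$ from Lemma~\ref{l:tail}, and set $m=2/(3\kappa^2)$, $\theta=\min\{1,m/\mu\}$ and $A_0=2\kappa/(\theta\sqrt c)$. Since $p=o(n)$, Fact~\ref{f:net} and Lemma~\ref{l:tail} give
\[
P\Big(\|S-\Sigma\|_2>\frac1{3\kappa^2}\Big)\leq2\cdot9^pe^{-cn/(36\kappa^4)}\rightarrow0.
\]
By A3, it follows that $S\succeq mI$ with probability tending to one.

The rows of $L$ have norm at most $\kappa$, and $r\to0$. Hence (\ref{eq:G}) and Lemma~\ref{l:tail} give, for each fixed $x>0$ and all large $n$,
\[
P(|G_{ij}|>2\kappa xr)\leq2p^{-cx^2},\qquad j\leq i.
\]
Taking $x$ large and summing over at most $p^2$ entries shows that $\|G\|_\infty=\mathcal{O}_p(r)$. Taking $x=c^{-1/2}$ shows that $P(|G_{ij}|>\theta\lambda)\leq2/p$. Thus $E|T|\leq s+p+\binom p2\frac2p\leq s+2p$, and $|T|=\mathcal{O}_p(s+p)$ by Markov's inequality.

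With $\Delta=\hat L-L$, Lemma~\ref{l:det} now gives $\|\Delta\|_F=\mathcal{O}_p(r\sqrt{s+p})$, uniformly over stationary points. This rate tends to zero, so the second bound follows from
\[
\|\hat L^t\hat L-L^tL\|_F=\|L^t\Delta+\Delta^tL+\Delta^t\Delta\|_F\leq(2\kappa+\|\Delta\|_F)\|\Delta\|_F.
\]
\hfill$\square$

\subsection*{Proof of Lemma~\ref{l:det}}

Let $\Delta=\hat L-L$. By (\ref{eq:grad}),
\begin{equation}\label{eq:curv}
\langle\nabla\ell_n(\hat L)-G,\Delta\rangle=2\tr(\Delta S\Delta^t)+2\sum_{i=1}^p\frac{\Delta_{ii}^2}{L_{ii}\hat L_{ii}}\geq2m\|\Delta\|_F^2.
\end{equation}
Together with (\ref{eq:stat}) at $M=L$, this gives
\[
2m\|\Delta\|_F^2\leq\sum_{j\leq i}-(G_{ij}+V_{ij})\Delta_{ij}.
\]
Outside $T$ we have $j<i$ and $\Delta_{ij}=\hat L_{ij}$, so (\ref{eq:pen}) yields
\[
V_{ij}\Delta_{ij}\geq\theta V_{ij}\Delta_{ij}\geq\theta\lambda|\Delta_{ij}|-\theta\mu\Delta_{ij}^2\geq|G_{ij}\Delta_{ij}|-m\Delta_{ij}^2.
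\]
The terms outside $T$ therefore sum to at most $m\|\Delta\|_F^2$. By $|V_{ij}|\leq\lambda$ and the Cauchy--Schwarz inequality, the terms in $T$ sum to at most $(\lambda+\|G\|_\infty)\sqrt{|T|}\,\|\Delta\|_F$. Rearranging proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma~\ref{l:tail}}

By Fact~\ref{f:bern} with $\xi=u^tX$ and $\eta=v^tX$, it suffices to show that $Ee^{\tau u^tX}\leq e^{K\tau^2}$ for every unit vector $u$, with $K=K(C,\kappa)$. For Gaussian errors this is immediate, with $K=\kappa^2/2$.

In general, $X=L^{-1}Z$ and the $Z_i$ are independent and centered, so $E(L_{ii}X_i\mid Z_i)=Z_i$. Jensen's inequality, A1 and A3 give
\[
Ee^{\tau Z_i}\leq Ee^{\tau L_{ii}X_i}\leq e^{CL_{ii}^2\Sigma_{ii}\tau^2}\leq e^{C\kappa^4\tau^2}.
\]
Since $u^tX=(L^{-t}u)^tZ$ and $\|L^{-t}u\|_2\leq\kappa$, independence gives the claim with $K=C\kappa^6$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{p:nec}}

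Parts (a) and (b) use a common lower bound. The set $\mathcal{L}_p$ is open among lower triangular matrices, so (\ref{eq:stat}) means that $\nabla\ell_n(\hat L)+V=0$. For $j<i$ this reads $2(\Delta S)_{ij}=-G_{ij}-V_{ij}$, where $\Delta=\hat L-L$. Suppose that $\lambda\leq Ar$, that $I/2\preceq S\preceq4I$, and that at least $N$ entries below the diagonal satisfy $|G_{ij}|>2Ar$. Then stationary points exist, and each of them satisfies
\begin{equation}\label{eq:low}
8\|\Delta\|_F\geq2\|\Delta S\|_F\geq Ar\sqrt N.
\end{equation}
Below, $g$ denotes a standard normal variable.

\paragraph*{(a)}
Let $d\geq2$, and let $\xi$ be Bernoulli with mean $1/d$. For $b\leq d^3$ and $l\leq d$, let $w_b,u_{bl},v_b,y_b$ be uniform random signs, independent of each other and of $\xi$. Put $\bar u_b=d^{-1/2}\sum_lu_{bl}$ and
\[
W_b=w_b\sqrt{1+\xi\log d},\qquad U_{bl}=u_{bl}+\xi v_b,\qquad Y_b=y_b+\bar u_b.
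\]
The vector $X$ lists all the $W_b$ first, followed by the blocks $(U_{b1},\dots,U_{bd},Y_b)$. Thus $p=d^3(d+2)\leq d^5$.

Given $\xi$, the variables $W_b$ and the blocks are independent and centered, so $\Sigma$ and $L$ are block diagonal. Hence $s+p\leq d^3\{1+(d+1)(d+2)/2\}\leq2d^5$. The variance of $W_b$ lies in $[1,2]$. With $h=d^{-1/2}\mathbf{1}\in\mathbb{R}^d$, each block has covariance matrix
\[
\begin{pmatrix}I+hh^t&h\\ h^t&2\end{pmatrix},
\]
whose eigenvalues are $1$ and $3$. So A3 holds with $\kappa=\sqrt3$.

The moment generating functions of $U_{bl}$ and $Y_b$ are at most $e^{\tau^2}$. The variable $W_b$ is symmetric and $Ee^{W_b^2}\leq2e$. Hence $EW_b^{2k}\leq2e\,k!$, and expanding the exponential gives $Ee^{\tau W_b}\leq e^{e\tau^2}$. All variances are at least $1$, so A1 holds with $C=e$.

The variable
\[
R_b=Y_b-\frac1{2\sqrt d}\sum_{l=1}^dU_{bl}=y_b+\frac{\bar u_b}2-\frac{\sqrt d}2\,\xi v_b
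\]
has variance $3/2$ and is uncorrelated with every coordinate preceding $Y_b$. Therefore $(LX)_i=\sqrt{2/3}\,R_b$, where $i$ is the position of $Y_b$. Let $j$ be the position of any $W_{b'}$; there are $d^6$ such pairs $(i,j)$. Then $G_{ij}$ is an average of $n$ independent copies of the centered variable $2\sqrt{2/3}\,R_bW_{b'}$. Restricting to the event $\xi=1$ shows that the variance of this variable is at least
\[
\frac83\cdot\frac1d\cdot\frac d4\cdot\log d=\frac23\log d>\frac{\log p}9.
\]

Put $q=P(|g|>6A)>0$. For each $d$, the central limit theorem and the law of large numbers let us choose $n\geq d^6$ so large that $P(|G_{ij}|>2Ar)\geq q$ for all these pairs, and $P(I/2\preceq S\preceq4I)\geq1-q/4$. Then $(s+p)\log p=o(n)$ as $d\to\infty$.

The fraction $F$ of the pairs with $|G_{ij}|>2Ar$ satisfies $q\leq EF\leq q/2+P(F\geq q/2)$. So, with probability at least $q/4$, inequality (\ref{eq:low}) applies with $N=qd^6/2$. On that event every stationary point satisfies
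\[
\frac{\|\hat L-L\|_F}{r\sqrt{s+p}}\geq\frac{A\sqrt{qd}}{16},
\]
and the right side tends to infinity with $d$.

\paragraph*{(b)}
Here $s=0$ and $G_{ij}=2S_{ij}$ for $j<i$. For fixed $p$ and $n\to\infty$, the variables $\sqrt nS_{ij}$, $j<i$, converge jointly to independent standard normals. The number of entries below the diagonal with $|G_{ij}|>2r$ therefore converges in law to a binomial variable with $\binom p2$ trials and success probability $P(|g|>\sqrt{\log p})=p^{-1/2+o(1)}$.

Now let $p\to\infty$, with $n\geq p^2$ growing sufficiently fast. With probability tending to one, this number is at least $p^{5/4}$ and $I/2\preceq S\preceq4I$. Then (\ref{eq:low}) with $A=1$ gives $\|\hat L-L\|_F/(r\sqrt p)\geq p^{1/8}/8$.

\paragraph*{(c)}
Take $p=2$, $L_{11}=L_{22}=1$ and $L_{21}=n$. The matrix $LSL^t$ is the sample covariance matrix of $n$ standard normal vectors. Define $R\in\mathcal{L}_2$ by $R^tR=(LSL^t)^{-1}$. Then $R\to I$ in probability, and $n/R_{22}^2$ has the $\chi^2_{n-1}$ distribution, so $\sqrt n(R_{22}-1)$ converges in law to $N(0,1/2)$.

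The matrix $\hat L=RL$ satisfies $\hat LS=\hat L^{-t}$, so $\nabla\ell_n(\hat L)=0$. With probability tending to one, $\hat L_{21}=R_{21}+nR_{22}$ exceeds $\gamma\lambda$. MCP is constant there, so $\hat L$ is stationary. However, $|\hat L_{21}-L_{21}|=|R_{21}+n(R_{22}-1)|$ tends to infinity in probability. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{shojaie2010}
A.~Shojaie and G.~Michailidis, ``Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs,'' \emph{Biometrika}, vol.~97, 2010. arXiv:0911.5439.

\bibitem{khare2016}
K.~Khare, S.-Y.~Oh, S.~Rahman, and B.~Rajaratnam, ``A convex framework for high-dimensional sparse Cholesky based covariance estimation,'' arXiv:1610.02436, 2016.

\bibitem{yu2017}
G.~Yu and J.~Bien, ``Learning local dependence in ordered data,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017. arXiv:1604.07451.

\bibitem{zhang2010}
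C.-H.~Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, 2010. arXiv:1002.4734.

\bibitem{aragam2015}
B.~Aragam and Q.~Zhou, ``Concave penalized estimation of sparse Gaussian Bayesian networks,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015. arXiv:1401.0852.

\bibitem{dp2021}
A.~Dallakyan and M.~Pourahmadi, ``Learning Bayesian networks through Birkhoff polytope: A relaxation method,'' arXiv:2107.01658, 2021.

\bibitem{loh2015}
P.-L.~Loh and M.~J.~Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015. arXiv:1305.2436.

\bibitem{takbiri2026}
R.~Takbiri, ``Demixing sparse signals from nonlinear observations using generalized non-convex regularization,'' arXiv:2607.10618, 2026.

\bibitem{li2015}
Y.-H.~Li, Y.-P.~Hsieh, N.~Zerbib, and V.~Cevher, ``A geometric view on constrained M-estimators,'' arXiv:1506.08163, 2015.

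\bibitem{feng2019}
L.~Feng and C.-H.~Zhang, ``Sorted concave penalized regression,'' \emph{Ann. Statist.}, vol.~47, 2019. arXiv:1712.09941.

\bibitem{zhang2012}
C.-H.~Zhang and T.~Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statist. Sci.}, vol.~27, 2012. arXiv:1108.4988.

\bibitem{sun2013}
T.~Sun and C.-H.~Zhang, ``Sparse matrix inversion with scaled Lasso,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.

\bibitem{vershynin2018}
R.~Vershynin, \emph{High-Dimensional Probability: An Introduction with Applications in Data Science}, 1st ed. Cambridge University Press, 2018.

\bibitem{vershynin2010}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}

\end{document}
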